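\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathfrak{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\OA}{\mathsf{OA}}
\newcommand{\FORew}{\mathsf{FORew}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{First-Order Rewritability of MSO Queries\\ Is Undecidable over Tree-Like Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether one can decide if a query in monadic second-order logic (MSO) has a first-order (FO) rewriting over finite tree-like databases. Decidability is known for frontier-guarded ontology-mediated queries, and for arbitrary MSO queries over rooted trees. We show that the general problem is undecidable, already over acyclic databases of arity three and over graphs of tree-width two. Our reduction produces existential MSO sentences whose finite models all have tree-width at most five. Each of them is either FO-rewritable over all finite databases, or not FO-rewritable even over the acyclic outerplanar ones. It follows that one cannot decide whether an MSO-definable class of graphs of bounded tree-width is FO-definable, and that no computable function bounds the size of rewritings. One fixed guarded ontology suffices for undecidability if FO integrity constraints are part of the input. A second reduction covers databases of tree-width two and degree three.
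\end{abstract}

\section{Introduction}

An \emph{ontology-mediated query} (OMQ) combines a database query with rules that describe the application domain. A conventional database system can evaluate such a query if it is equivalent to a first-order (FO) query, so it is important to recognize when this is the case. Barcel\'o, Berger, Lutz and Pieris~\cite{BBLP18} proved that this problem, \emph{FO-rewritability}, is \textsc{2ExpTime}-complete for OMQs based on frontier-guarded existential rules.

Their proof has three ingredients. Only tree-like databases matter. Over these, the query can be evaluated by a tree automaton. Finally, the query is preserved under homomorphisms, so that Rossman's theorem~\cite{Ro08} turns FO-rewritability into a finiteness question about minimal databases. The third ingredient is the fragile one, since negation, closed predicates and integrity constraints can all destroy it. Tree automata remain available for every query in monadic second-order logic (MSO), and they decide satisfiability and containment over tree-like databases. This leads to the question that we answer here: \emph{Is FO-rewritability over tree-like databases decidable for all MSO queries?} Throughout, an FO query may use only equality and the relations of the database. There is no built-in order or descendant relation.

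The known results suggest a positive answer. The problem is decidable over words~\cite{TW85} and, by a theorem of Benedikt and Segoufin, over rooted trees~\cite{BS09}. Over bounded tree-depth, every MSO query is FO-rewritable~\cite{EGT16}. Over bounded tree-width, it is decidable whether an MSO fixpoint recursion stops after a bounded number of steps~\cite{BOW14}. Over bounded path-width, rewritability into FO extended with separator predicates is decidable~\cite{Bo21}. To our knowledge, the problem for FO itself was open over acyclic databases and over tree-width $k$, for every $k\ge 2$. Undecidability over arbitrary databases says nothing about these cases, because it comes from encoding grids in the data.

We show that the answer is negative. The cause is a phenomenon pointed out in~\cite{BBLP18}: with ternary relations, a long chain of facts can stay within distance one of a single element. There it is an obstacle to locality arguments. We use it to make FO-indistinguishability enforce a grid that no tree automaton can check. The paper is organized as follows.

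$\blacktriangleright$ In Section~\ref{sec:mono} we record how far the method of minimal databases reaches. Together with a known preservation theorem, it decides FO-rewritability over bounded tree-width for all monotone queries.

$\blacktriangleright$ In Section~\ref{sec:main} we give the main reduction. It produces sentences that are either FO-rewritable over all databases, or not FO-rewritable even over acyclic outerplanar databases of arity three. It therefore applies to every class between these two.

$\blacktriangleright$ The main reduction needs elements of large degree. In Section~\ref{sec:ladder} we give a different one for databases of tree-width at most two and degree at most three. Unlike the first, it relies on the exact bound on the tree-width.

$\blacktriangleright$ In Section~\ref{sec:cons} we derive our main results. FO-rewritability is undecidable over acyclic databases and over tree-width $k$, for each $k\ge2$. It is also undecidable whether an MSO-definable class of graphs of tree-width at most five is FO-definable. Undecidability persists for a fixed guarded ontology under given FO integrity constraints.

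The closest negative results that we know concern words whose nesting is hidden from the observer. Separability of context-free languages by regular or by locally threshold testable languages is undecidable~\cite{SW76,PRZ14}. So are regular separability of visibly pushdown languages~\cite{Ko16} and XML-streamability~\cite{XML26}. From this line of work we take the idea that indistinguishability can enforce conditions that neither of two inputs enforces alone. Proofs omitted from the main text are in the appendix.

\section{Preliminaries}

\noindent\textbf{Databases.}
A \emph{schema} is a finite set of relation symbols, and a \emph{database} is a finite set of facts over a schema. Its \emph{elements} are the constants that occur in it. Its \emph{Gaifman graph} joins two elements if they occur in a common fact. Distance, degree, tree-width and outerplanarity refer to this graph. All graphs are finite. A database is \emph{acyclic} if it has a tree decomposition in which each bag is covered by one fact. We write $\TW_k$ for the class of databases of tree-width at most $k$, and $\OA$ for the class of outerplanar acyclic databases. Note that $\OA\subseteq\TW_2$.

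\head{Logics.}
Formulas are evaluated over the elements of a database. MSO extends FO with quantification over sets of elements, and \emph{guarded second-order logic} (GSO) also quantifies over sets of facts. Given a GSO sentence and $k$, one can decide whether the sentence has a model in $\TW_k$, and whether it has finitely many such models up to isomorphism~\cite{CE12}.

We write $\equiv_p$ for agreement on FO formulas of quantifier rank at most $p$. The \emph{$r$-neighborhood} of a tuple is the structure induced by the elements at distance at most $r$ from it, with the tuple distinguished. We use three standard facts~\cite{Ga82,Li04}. In the first two, $r$ depends only on $p$.
\begin{itemize}
\item \emph{Gaifman locality.} For each $p$ there is an $r$ such that $(\D,\bar a)\equiv_p(\D,\bar b)$ whenever $\bar a$ and $\bar b$ have isomorphic $r$-neighborhoods.
\item \emph{Hanf locality.} For each $p$ there is an $r$ such that $\D\equiv_p\D'$ whenever some bijection between their elements preserves the isomorphism types of $r$-neighborhoods.
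\item \emph{Gaifman normal form.} For each FO formula $\psi(x)$ there is an $r$ such that $\psi$ is equivalent to a Boolean combination of sentences and \emph{$r$-local} formulas. The truth of an $r$-local formula at an element depends only on its $r$-neighborhood.
\end{itemize}

\head{Ontology-mediated queries and constraints.}
A \emph{tuple-generating dependency} (TGD) is a rule whose body and head are conjunctive queries. It is \emph{guarded} if one body atom contains all body variables, and \emph{frontier-guarded} if one body atom contains all variables shared with the head. A Boolean OMQ consists of a data schema, a finite set $\mathcal O$ of TGDs, and a Boolean union of conjunctive queries. It holds in $\D$ if $\D$ and $\mathcal O$ entail that query.

\emph{Integrity constraints} are sentences that the database itself must satisfy. We consider \emph{keys}, \emph{denial constraints} (negated Boolean conjunctive queries), and \emph{disjunctive TGDs}, whose heads are disjunctions of conjunctive queries.

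\head{Tilings.}
A \emph{tile} $t$ has a left color $l(t)$, a right color $r(t)$, a top color and a bottom color. An \emph{$n\times n$ tiling} is a square array of tiles in which touching colors agree. A finite set $\T$ of tiles is \emph{solvable} if it has an $n\times n$ tiling for every $n$. Unsolvability is complete for the recursively enumerable (r.e.) sets~\cite{Be66}.

\head{First-order rewritability.}
A Boolean query is \emph{FO-rewritable over} a class $\C$ of databases if some FO sentence agrees with it on all databases in $\C$ over its schema. We study the following problem.
\begin{center}
\fbox{\begin{tabular}{ll}
PROBLEM: & $\FORew(\C)$\\
INPUT: & A schema and an MSO sentence $\varphi$ over it.\\
QUESTION: & Is $\varphi$ FO-rewritable over $\C$?
\end{tabular}}
\end{center}
The next example doubles the chain of facts used in~\cite[Examples 1 and 2]{BBLP18}.

\begin{example}\label{ex:wings}
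Take the facts $W(q,x_{i-1},x_i)$ and $W(q,y_{i-1},y_i)$ for $1\le i\le n$. We call $q$ the \emph{hub} and the two paths its \emph{wings}. Suppose that $x_0$ and $y_0$ are marked differently. We store a bit $b$ by adding $E_b(x_n)$ and $E_{1-b}(y_n)$. No fixed FO sentence can read $b$ for all $n$.

Now color every $x_i$ red and every $y_i$ blue. An FO sentence can check that the color never changes along a $W$-fact with hub $q$. It can then read $b$ from the marker on the red end. Thus the bit is hidden if the wings look alike, and exposed if they differ uniformly.
\end{example}

\section{Monotone Queries}\label{sec:mono}

Call a sentence \emph{monotone} if it stays true when facts are added. A model is \emph{minimal} if no proper subset of it is a model. The next statement combines the approach of~\cite{BBLP18} with a theorem of Atserias, Dawar and Grohe~\cite{ADG08}. We include it to locate the boundary of decidability.

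\begin{proposition}\label{prop:mono}
A monotone GSO sentence is FO-rewritable over $\TW_k$ iff it has finitely many minimal models in $\TW_k$, up to isomorphism. This is decidable, given the sentence and $k$.
\end{proposition}

Without monotonicity, no decidable criterion can take the place of this one, as we show next.

\section{Acyclic Databases}\label{sec:main}

This section establishes our main technical result.

\begin{theorem}\label{thm:main}
From a finite set $\T$ of tiles one can compute an existential MSO sentence $\varphi_\T$, with two set variables and relations of arity at most three, such that:
\begin{enumerate}
\item Every database that satisfies $\varphi_\T$ has tree-width at most five.
\item If $\T$ is unsolvable, then $\varphi_\T$ is FO-rewritable over all databases.
\item If $\T$ is solvable, then $\varphi_\T$ is not FO-rewritable over $\OA$.
\end{enumerate}
\end{theorem}

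The databases of interest consist of gadgets. Each gadget stores a hidden bit, its \emph{mode}, at many hubs in the manner of Example~\ref{ex:wings}. It also contains columns of tiles. The two wings of the hub between two adjacent columns carry the colors that should match. The sentence $\varphi_\T$ checks this match only for the first row. A mismatch in a later row is allowed, but it exposes the mode.

For this to work, a whole sequence of colors has to be transported unchanged along a wing. A tree automaton cannot enforce that. We therefore make each inner element of a wing a hub with two wings of its own, so that an error in transport exposes the mode as well. A gadget can then hide its mode only if it contains a large tiling.

One difficulty remains. A rewriting must verify that \emph{every} hub stores the right bit, including hubs whose wings carry equal colors. So we give each element a second hidden bit, its \emph{side}, which says on which of the two wings it lies. Both bits of an element are in turn stored in further gadgets.

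\head{Well-formed databases.}
For each color $c$ of $\T$, add a \emph{wire} tile. Its left and right colors are $c$, and its top and bottom colors are a fresh color $*$. The tiles of $\T$ are called \emph{proper}. The schema has the following symbols:
\begin{itemize}
\item binary symbols $T,P_m,P_s$ and ternary symbols $A,B,W$;
\item unary symbols $E_b,M_b,S_b$ for $b\in\{0,1\}$, and one unary symbol for each tile.
\end{itemize}
A non-unary fact is a \emph{birth fact} of its last argument. If the birth fact of $y$ is ternary, then its first argument is the \emph{hub} of $y$. An element born in an $A$-fact or a $B$-fact is a \emph{port}. A pair $(x,y)$ is an \emph{edge}, with \emph{tail} $x$ and \emph{head} $y$, in three cases:
\[
T(x,y)\ \text{(\emph{top} edge)},\qquad
\exists v\,B(v,x,y)\ \text{(\emph{middle} edge)},\qquad
\exists q\,W(q,x,y)\ \text{(\emph{wing} edge)}.
\]
We first impose three conditions on the shape of a database.
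\begin{itemize}
\item[(F1)] The arguments of each birth fact are distinct, and each element has at most one birth fact.
\item[(F2)] The second-to-last position is a key of each non-unary relation.
\item[(F3)] If $A(u,v,z)$, then $(u,v)$ is an edge and $B(v,z,z')$ for some $z'$. If $B(v,z,z')$, then $A(u,v,z)$ for some $u$. If $W(q,x,y)$, then $x$ has hub $q$. If $T(x,y)$, then $x$ has no hub.
\end{itemize}
If $A(u,v,z)$ and $B(v,z,z')$, we call the middle edge $(z,z')$ the \emph{child} of $(u,v)$. In this case $z$ has hub $u$, and $z'$ has hub $v$. An \emph{outer} edge of $x$ is a top or wing edge with tail $x$. Any other edge at $x$ is an \emph{inner} edge of $x$. A \emph{joint} is an element with both an inner and an outer edge. An \emph{end} is an element that has a hub but no outer edge.

\begin{lemma}\label{lem:shape}
Assume (F1)--(F3).
\begin{enumerate}
\item Each element has at most one inner and at most one outer edge, and each edge has at most one child.
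\item There is one port with hub $q$ for each edge $e$ at $q$ that has a child, and there are no others. It is the tail of the child if $q$ is the tail of $e$, and the head of the child if $q$ is the head of $e$.
\item The wing edges arrange the elements with hub $q$ into disjoint directed paths, each from a port to an end, and directed cycles.
\end{enumerate}
\end{lemma}

We call these paths the \emph{wings} of $q$, and the cycles \emph{rims}. Rims serve no purpose, but we have to allow for them. A database is \emph{well-formed} if it satisfies (F1)--(F3) and the following conditions.
\begin{itemize}
\item[(F4)] The head of each edge carries exactly one tile, called the tile of the edge. Top edges have proper tiles, and wing edges have wire tiles. The bottom color of an edge is the top color of its child, if it has one. An edge with tile $t$ \emph{shows} $l(t)$ to its tail and $r(t)$ to its head. The two edges of a joint show it the same color.
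\item[(F5)] No port is an end. An end whose hub is a joint carries $E_0$ or $E_1$.
\item[(F6)] The head of an edge carries $M_0$ or $M_1$ if the edge has no child. The head of a top edge carries $M_0$ or $M_1$ if it has no outer edge.
\item[(F7)] Each element carries $M_0$ or $M_1$, or is the first argument of a $P_m$-fact. Each element carries $S_0$ or $S_1$, or is the first argument of a $P_s$-fact. The second argument of a $P_m$-fact or $P_s$-fact is the tail of a top edge.
\end{itemize}
Well-formedness is expressed by an FO sentence $\alpha_\T$. The next lemma gives item~1 of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:tw}
Every well-formed database has tree-width at most five.
\end{lemma}

\head{The sentence.}
A \emph{labeling} assigns to each element $x$ a mode $m(x)\in\{0,1\}$ and a side $s(x)\in\{0,1\}$. We write $\oplus$ for addition modulo two. The labeling is \emph{valid} if the following hold.
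\begin{itemize}
\item[(L1)] All arguments of a $T$-, $A$-, $B$- or $W$-fact have the same mode.
\item[(L2)] If $W(q,x,y)$, then $s(x)=s(y)$.
\item[(L3)] A port with hub $q$ has side $1$ if it comes from the outer edge of $q$, and side $0$ if it comes from the inner edge of $q$.
\item[(L4)] If $P_m(x,y)$, then $m(y)=m(x)$. If $P_s(x,y)$, then $m(y)=s(x)$.
\item[(L5)] If $M_b(x)$, then $m(x)=b$. If $S_b(x)$, then $s(x)=b$. If $E_b(x)$, then $m(x)\oplus s(x)=b$.
\end{itemize}
Treating $m$ and $s$ as set variables, we express validity by an FO formula $\lambda(m,s)$ and put
\[
\varphi_\T\ =\ \exists m\,\exists s\ \big(\alpha_\T\wedge\lambda(m,s)\big).
\]

\head{Exposing the bits.}
If $\T$ is unsolvable, then every gadget exposes its mode within a bounded distance from its first element. By (F7), all hidden bits then become definable.

\begin{lemma}\label{lem:expose}
If $\T$ is unsolvable, then there are FO formulas $\mu(x)$ and $\sigma(x)$ with the following property. For every well-formed database and every valid labeling of it, $\mu$ defines the elements of mode $1$ and $\sigma$ defines the elements of side $1$.
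\end{lemma}

Item~2 of Theorem~\ref{thm:main} follows. The FO sentence $\alpha_\T\wedge\lambda(\mu,\sigma)$ clearly implies $\varphi_\T$, and Lemma~\ref{lem:expose} gives the converse.

\head{Hiding the bits.}
Fix an $n\times n$ tiling with $n\ge2$. We build a gadget in which each edge has a \emph{depth} $j\le n$ and a \emph{column} $t_j,\dots,t_n$ of vertically matching tiles. The tile of the edge is $t_j$.

Start with a path $p_0,\dots,p_n$ of top edges of depth $1$, and call $p_0$ the \emph{root}. The $i$-th edge gets the $i$-th column of the tiling. Then, for every edge $(u,v)$ of depth $j<n$ with column $t_j,\dots,t_n$, add the following edges of depth $j+1$, on fresh elements:
\begin{itemize}
\item a child $(z,z')$, with column $t_{j+1},\dots,t_n$;
\item a wing of $n$ edges with hub $u$ and port $z$, each edge having as its column the wire tiles for $l(t_{j+1}),\dots,l(t_n)$;
\item a wing of $n$ edges with hub $v$ and port $z'$, each edge having as its column the wire tiles for $r(t_{j+1}),\dots,r(t_n)$.
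\end{itemize}
The depth of an element is the common depth of its edges. Let $s$ be $0$ on the top path, and let it be given by (L2) and (L3) elsewhere. For $b\in\{0,1\}$, let $K_b$ be the result of adding $E_{s(y)\oplus b}(y)$ for every end $y$ whose hub is a joint.

We now nest these gadgets. The database $U_b^0$ is $K_b$ with $M_b(x)$ and $S_{s(x)}(x)$ added for all $x$. To obtain $U_b^{h+1}$, take $K_b$ and put $M_b$ on $p_n$ and on the heads of all edges of depth $n$. Then give each element $x$ of $K_b$ two \emph{pendants}:
\begin{itemize}
\item a fresh copy of $U_b^h$, attached by a $P_m$-fact from $x$ to its root;
\item a fresh copy of $U_{s(x)}^h$, attached by a $P_s$-fact from $x$ to its root.
\end{itemize}
Let $V_b^h$ be $U_b^h$ without the facts for $M_0,M_1,S_0,S_1$.

\begin{lemma}\label{lem:models}
The database $U_b^n$ is well-formed and belongs to $\OA$. It has a valid labeling, and its root has mode $b$ in every valid labeling. For $r<n-1$, the root has the same $r$-neighborhood in $U_b^n$ and in $V_b^n$.
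\end{lemma}

\begin{lemma}\label{lem:hide}
For every $p$ and all sufficiently large $n$, we have $(V_0^h,p_0)\equiv_p(V_1^h,p_0)$ for all $h$.
\end{lemma}

We can now prove item~3 of Theorem~\ref{thm:main}. Let $\T$ be solvable, and suppose that $\psi$ is an FO-rewriting of $\varphi_\T$ over $\OA$. Let $\psi'(x)$ result from $\psi$ by replacing each atom $M_0(y)$ with $M_0(y)\vee y=x$. Write $\psi'$ in Gaifman normal form, with $r$-local formulas of quantifier rank at most $p$. Choose $n>r+1$ large enough for Lemma~\ref{lem:hide}.

Let $\D$ be the disjoint union of $U_0^n$ and $U_1^n$, with roots $a_0$ and $a_1$. By Lemma~\ref{lem:models}, the database $\D\cup\{M_0(a_b)\}$ belongs to $\OA$, and it satisfies $\varphi_\T$ iff $b=0$. Hence $\psi'$ distinguishes $a_0$ from $a_1$ in $\D$, and so does one of its $r$-local formulas. By Lemma~\ref{lem:models}, this formula distinguishes $(V_0^n,p_0)$ from $(V_1^n,p_0)$. This contradicts Lemma~\ref{lem:hide} and completes the proof of Theorem~\ref{thm:main}.

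\section{Databases of Bounded Degree}\label{sec:ladder}

A bound on the degree rules out long wings. It does not restore decidability.

\begin{theorem}\label{thm:ladder}
Let $\C$ be the class of databases of tree-width at most two and degree at most three. Then $\FORew(\C)$ is undecidable, even for unary and binary relations.
\end{theorem}

We use ladders with long rungs. An FO sentence can inspect the words written on the two rails, but it cannot follow a rung. The bound on the tree-width forces the rungs to respect the order of the rails.

\head{Words and alignments.}
A \emph{row} is a nonempty sequence of horizontally matching tiles of $\T$. A \emph{segment} is a nonempty sequence of rows followed by the letter $\#$, where the first row has length one and all other rows are longer. We write it as a word whose other letters record a tile, the parity of the row number, and two flags for the \emph{first} and the \emph{last} position of a row.

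A word is \emph{admissible} if it is a nonempty concatenation of segments. It is \emph{even} if, in addition, each segment has an even number of rows. Both properties can be checked by inspecting the first letter, the last letter, and all pairs of adjacent letters.

A letter is \emph{optional} if it has the flag \emph{last}. A pair $(a,b)$ of letters is \emph{compatible} if $a=b$, or if all of the following hold:
\begin{itemize}
\item $a$ and $b$ carry tiles, have different parities, and agree on the flag \emph{first};
\item $b$ is not optional;
\item the bottom color of $a$ is the top color of $b$.
\end{itemize}
An \emph{alignment} of $u$ with $v$ is a strictly increasing map from the positions of $u$ to those of $v$. It must relate compatible letters, and its range must contain every position of $v$ whose letter is not optional.

\begin{lemma}\label{lem:align}
Let $u$ and $v$ be admissible words that have an alignment. Let their first segments have rows $u_1,\dots,u_k$ and $v_1,\dots,v_{k'}$. Then one of the following holds.
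\begin{enumerate}
\item[(I)] $k'=k$, and $v_i=u_i$ for all $i$.
\item[(II)] $k'=k+1$, and for all $i$ the row $v_{i+1}$ has one tile more than $u_i$ and fits below it, left-aligned.
\end{enumerate}
\end{lemma}

\head{Ladders.}
A \emph{ladder} has one \emph{source} and one \emph{sink}. Each other element is an \emph{upper} element, a \emph{lower} element or a \emph{leg} element. Upper and lower elements carry one letter each. Each leg element carries one label, of the form $a^{\downarrow}$ or $b^{\uparrow}$ for a letter $a$ or $b$. There are two binary relations $N$ and $G$, subject to these conditions.
\begin{itemize}
\item The relation $N$ arranges the upper elements into a path from the source to the sink, together with cycles of length at least six. The letters satisfy the local conditions for even words. The same holds for the lower elements, with the conditions for admissible words. There are no other $N$-facts.
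\item Each upper element and each leg element has exactly one outgoing $G$-fact. Each lower element has exactly one incoming $G$-fact. So does each leg element, except that one labeled $b^{\uparrow}$ with $b$ optional may have none.
\item A $G$-fact leads from an upper $a$ or from $a^{\downarrow}$ to $a^{\downarrow}$, or from $a^{\downarrow}$ to $b^{\uparrow}$ with $(a,b)$ compatible, or from $b^{\uparrow}$ to $b^{\uparrow}$ or to a lower $b$.
\end{itemize}
Ladders have degree at most three. Since databases are finite, they are defined by an FO sentence $\beta_\T$. Let $u$ and $v$ denote the words on the upper and the lower path.

\begin{lemma}\label{lem:zip}
In a ladder of tree-width at most two, the $G$-paths that start on the upper path define an alignment of $u$ with $v$.
\end{lemma}

Let $\chi_\T$ be an MSO sentence stating that the database is a ladder and that the first segment of $v$ has an even number of rows. Since $u$ is even, over $\C$ this holds exactly for the ladders in case~(I). The two cases can share long prefixes of $u$ and $v$ only if there are large tilings. This gives the next lemma, and with it Theorem~\ref{thm:ladder}.

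\begin{lemma}\label{lem:ladder}
The sentence $\chi_\T$ is FO-rewritable over $\C$ iff $\T$ is unsolvable.
\end{lemma}

\section{Graphs and Ontology-Mediated Queries}\label{sec:cons}

We now collect the consequences of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cons}
The following hold, even for existential MSO sentences all of whose finite models have tree-width at most five.
\begin{enumerate}
\item $\FORew(\C)$ is undecidable for every class $\C\supseteq\OA$, already for arity three. In particular, it is undecidable over acyclic databases. For $\C=\TW_k$ with $k\ge2$, it is r.e.-complete.
\item Over simple undirected graphs, FO-rewritability is undecidable over every class that contains all graphs of tree-width at most two.
\item No computable function $f$ has the following property: every sentence $\varphi$ that is FO-rewritable over all databases has an FO-rewriting over $\TW_2$ of size at most $f(|\varphi|)$.
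\end{enumerate}
\end{theorem}

Taking the class of all graphs in item~2 removes any promise about the graphs on which the rewriting is evaluated. \emph{It is undecidable whether an MSO-definable class of graphs of tree-width at most five is FO-definable.}

The hidden bits of $\varphi_\T$ can be computed by guarded rules, which brings us back to OMQs.

\begin{theorem}\label{thm:omq}
\
\begin{enumerate}
\item There is a fixed set $\mathcal O$ of guarded TGDs without existential quantifiers such that the following is undecidable for every class $\C\supseteq\OA$. The input is a data schema $\mathbf S$ of arity three and a finite set $\Sigma$ of keys, denial constraints and frontier-guarded disjunctive TGDs. The question is whether the OMQ $(\mathbf S,\mathcal O,\mathit{Goal})$ is FO-rewritable over the databases in $\C$ that satisfy $\Sigma$.
\item If $\Sigma$ contains only keys and denial constraints, and $\C=\TW_k$, then the same question is decidable for all Boolean frontier-guarded OMQs.
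\end{enumerate}
\end{theorem}

Without constraints, the problem over all databases is the one solved in~\cite{BBLP18}. Over $\TW_k$, satisfiability and containment remain decidable under the constraints of item~1. It is specifically the existence of a rewriting that becomes undecidable.

\section{Future Work}

The databases that hide their bits in Section~\ref{sec:main} branch recursively, and our results do not settle FO-rewritability over the class of databases of path-width at most $k$. Theorem~\ref{thm:omq} also leaves open the case of keys together with inclusion dependencies without disjunction.

\appendix
\section*{\LARGE Appendix}

\section{Proofs for Section~\ref{sec:mono}}

\subsection{Proof of Proposition~\ref{prop:mono}}

Suppose there are finitely many minimal models. Describe each by a conjunctive query with inequalities. The disjunction of these queries is a rewriting.

Conversely, let $\psi$ be a rewriting. Relativize its quantifiers to the elements that occur in facts, so that it can be evaluated on structures with isolated elements. The result is preserved under extensions within the class of finite structures of tree-width at most $k$. By~\cite{ADG08}, every such FO sentence is equivalent on this class to an existential sentence, say with $N$ variables. Thus each model in $\TW_k$ contains a model with at most $N$ elements, and there are finitely many minimal models.

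By monotonicity, a model is minimal iff deleting any one fact makes the sentence false. This is expressible in GSO, so finiteness is decidable. \qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:shape}}

An edge with head $x$ comes from the birth fact of $x$, so there is at most one. There is at most one middle edge with tail $x$, by (F2). If there is one, then $x$ is born in an $A$-fact by (F3), and so $x$ is not the head of any edge. Hence $x$ has at most one inner edge.

By (F3), an outer edge of $x$ is a wing edge if $x$ has a hub, and a top edge otherwise. In either case it is unique by (F2). The uniqueness of children also follows from (F2).

A port with hub $q$ is born in a fact $A(q,v,z)$ or in a fact $B(q,z,z')$. By (F3), it is accordingly the tail of the child of an edge $(q,v)$, or the head of the child of an edge $(u,q)$. This gives item~2.

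Finally, wing edges join elements with the same hub. Each such element has at most one outgoing wing edge. It has no incoming wing edge if it is a port, and exactly one otherwise. Item~3 follows because the database is finite. \qed

\subsection{Proof of Lemma~\ref{lem:tw}}

Partition the elements into \emph{nodes}: each rim is a node, and each remaining element is a node by itself. We give each node $X$ an attachment set $\att(X)$ and at most one parent.
\begin{itemize}
\item If $X$ is a rim, then $\att(X)$ consists of its hub. The parent is the node of the hub.
\item If $X=\{y\}$ is not a rim and $y$ has a birth fact, then $\att(X)$ consists of the other arguments of that fact. The parent is the node of the second-to-last argument.
\item Otherwise, $\att(X)$ is empty and $X$ has no parent.
\end{itemize}
Thus $|\att(X)|\le2$, and the birth fact of any element of $X$ lies within $X\cup\att(X)$.

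By (F3), if a birth fact is ternary, then its first two arguments both occur in the birth fact of its second argument. Hence, if $Y$ is the parent of $X$, then
\begin{equation}\label{eq:att}
\att(X)\subseteq Y\cup\att(Y).
\end{equation}
Moreover, each element of $\att(X)$ lies in an ancestor of $X$. This is immediate except for the hub of a $W$-born element on a wing, and in that case we follow the wing back to its port. So no fact connects different components of the parent graph, and we may treat one component at a time.

A component has either a unique node without a parent or a unique cycle. Let $X_0$ be that node, or any node on that cycle, and let $Z=\att(X_0)$. Dropping the parent of $X_0$ leaves a tree with root $X_0$. Give each node $X$ the bag $X\cup\att(X)\cup Z$. By~\eqref{eq:att}, an element outside $Z$ that occurs in the bag of $X$ either belongs to $X$ or occurs in the bag of its parent. So this is a tree decomposition. Apart from $Z$, the bags of $X$ and its parent share only elements of $\att(X)$.

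The only bags with more than five elements are those of rims. A rim together with its hub is a wheel, which has a tree decomposition of width three. The attachment set of the rim, and that of each of its children, lies within one fact of the wheel, and hence within one bag of this decomposition. We can therefore substitute this decomposition for the bag of the rim, adding $Z$ to each new bag. All bags now have at most six elements. \qed

\subsection{Proof of Lemma~\ref{lem:expose}}

Choose $n$ such that $\T$ has no $n\times n$ tiling. Fix a well-formed database and a valid labeling. The formulas constructed below depend only on $\T$ and $n$.

\head{Colors at depth $j$.}
For an edge $e$, put $e^0=e$, and let $e^{j+1}$ be the child of $e^j$ if it exists. For an endpoint $x$ of $e$, define $\col_j(e,x)$ as follows. It is $\bot$ if $e^j$ does not exist. Otherwise it is the left color of $e^j$ if $x$ is the tail of $e$, and the right color of $e^j$ if $x$ is the head of $e$. For each fixed $j$, these values are FO-definable.

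By (F4), the child of an edge has a wire tile iff the edge itself has one. So, for a wing edge $e$, the value $\col_j(e,x)$ does not depend on $x$, and we write $\col_j(e)$.

A joint $q$ with inner edge $e_0$ and outer edge $e_1$ is \emph{$j$-balanced} if $\col_j(e_0,q)=\col_j(e_1,q)$. For $j\ge1$, it is \emph{$j$-critical} if
\begin{itemize}
\item both $e_0$ and $e_1$ have children,
\item $q$ is not $j$-balanced, and
\item every joint with hub $q$ is $(j-1)$-balanced.
\end{itemize}
These properties are FO-definable as well. An element is \emph{exposed} if it carries $M_0$ or $M_1$, or if it is $j$-critical for some $j$ with $1\le j<n$.

\head{Reading the mode of an exposed element.}
Let $q$ be $j$-critical. By Lemma~\ref{lem:shape}, it has exactly two wings. For $i\in\{0,1\}$, let $z_i$ be the port that comes from $e_i$. The inner edge of $z_i$ is the child of $e_i$, and item~2 of Lemma~\ref{lem:shape} gives
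\[
\col_{j-1}(e_i^1,z_i)=\col_j(e_i,q).
\]
By (F5), the wing that starts at $z_i$ has at least one edge. All its elements except the end are joints with hub $q$, so they are $(j-1)$-balanced. By induction along the wing, every edge $g$ on it satisfies $\col_{j-1}(g)=\col_j(e_i,q)$. By (L2) and (L3), all elements of this wing have side $i$.

Now let $y$ be any end with hub $q$, and let $g$ be its inner edge. By Lemma~\ref{lem:shape}, $y$ lies on one of the two wings. Since $q$ is not $j$-balanced, $s(y)$ is the unique $i$ with $\col_{j-1}(g)=\col_j(e_i,q)$. By (F5), $y$ carries some $E_c$. Then (L1) and (L5) give $m(q)=m(y)=i\oplus c$.

Accordingly, let $\xi_b(q)$ be an FO formula stating that one of the following holds:
\begin{itemize}
\item $q$ carries $M_b$;
\item for some $1\le j<n$ and some $i,c$ with $i\oplus c=b$, the element $q$ is a $j$-critical joint and the hub of an end that carries $E_c$ and whose inner edge $g$ satisfies $\col_{j-1}(g)=\col_j(e_i,q)$.
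\end{itemize}
We have shown that $\xi_b(q)$ holds iff $q$ is exposed and $m(q)=b$.

\head{Finding an exposed element.}
Let $x$ be the tail of a top edge. Call an element \emph{near} if it is at distance at most $2n$ from $x$ when only $T$-, $A$-, $B$- and $W$-facts are used. We claim that some near element is exposed.

Suppose not. By (F6), every edge with a near head has a child. Also by (F6), there are top edges $f_i=(p_{i-1},p_i)$ for $1\le i\le n$, with $p_0=x$. Let $L_0=\{p_0,\dots,p_n\}$, and let $L_{i+1}$ consist of the elements whose hub is in $L_i$. Elements of $L_i$ are at distance at most $n+i$ from $x$.

We show by induction on $j$ that every joint $q\in L_i$ is $j$-balanced whenever $i+j<n$. For $j=0$, this is part of (F4). Let $j\ge1$. The element $q$ and the heads of its edges are near, so both of its edges have children. Every joint with hub $q$ belongs to $L_{i+1}$ and is $(j-1)$-balanced by the induction hypothesis. Since $q$ is not $j$-critical, it must be $j$-balanced.

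The edges $f_i^j$ exist for all $1\le i\le n$ and $0\le j<n$, because the head of $f_i^j$ lies in $L_j$ and is therefore near. By (F4), their tiles are proper and match vertically. They also match horizontally, because the joints $p_1,\dots,p_{n-1}$ are $j$-balanced for all $j<n$. They form an $n\times n$ tiling, a contradiction. This proves the claim.

\head{The formulas.}
Let $\rho(x)$ state that some element near $x$ satisfies $\xi_1$. By (L1), all elements near $x$ have the same mode as $x$. So, by the claim, if $x$ is the tail of a top edge, then $\rho(x)$ holds iff $m(x)=1$. Put
\[
\mu(x)=M_1(x)\vee\exists y\,(P_m(x,y)\wedge\rho(y)),\qquad
\sigma(x)=S_1(x)\vee\exists y\,(P_s(x,y)\wedge\rho(y)).
\]
By (F7), (L4) and (L5), these formulas define the elements of mode $1$ and of side $1$, respectively. \qed

\subsection{Proof of Lemma~\ref{lem:models}}

In $K_b$, the columns of the two edges at a joint present the same sequence of colors to that joint. For $p_1,\dots,p_{n-1}$ this holds because we started from a tiling. For ports and for inner elements of wings it holds by construction. In particular, (F4) is satisfied. The other conditions (F1)--(F7) can be read off the construction.

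Give each element of a copy of $K_c$ the mode $c$ and its side $s(x)$. This labeling is valid. In any valid labeling of $U_b^n$, the element $p_n$ has mode $b$ by (L5), and so has the root by (L1).

The database can be generated from its root by adding one element at a time, together with its birth fact. A binary birth fact attaches the new element to one old element. A ternary birth fact attaches it to a pair that occurs together in an earlier fact. Hence the database is acyclic.

No pair is used twice in this way. Indeed, an edge is used only by its $A$-fact, and the pair $\{v,z\}$ of a fact $A(u,v,z)$ only by the corresponding $B$-fact. The pair formed by an element and its hub is used only by the next $W$-fact. So each triangle is glued onto a pair that still lies on the outer face, and the Gaifman graph is outerplanar.

It remains to locate the facts for $M_c$ and $S_c$. Each pendant is attached by a single fact, so it creates no shortcuts. Within a gadget, $p_n$ is at distance $n$ from $p_0$, since the elements between them are cut vertices. Elements of depth $n$ are at distance at least $n-1$ from $p_0$, since depths within a fact differ by at most one. Copies of $U_c^0$ are reached from the root only through $n$ facts for $P_m$ or $P_s$. Thus all the facts in question are at distance at least $n-1$ from the root. \qed

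\subsection{Proof of Lemma~\ref{lem:hide}}

Let $r$ be given by Gaifman locality for $p$, and let $n>r$. We argue by induction on $h$.

If $h>0$, replace each pendant of the outermost gadget of $V_b^h$ by $V_0^{h-1}$. By the induction hypothesis, and since a pendant is attached only at its root, this preserves $\equiv_p$. To see this, play the Ehrenfeucht--Fra\"iss\'e game separately in each pendant. Call the result $Y_b$. If $h=0$, let $Y_b=V_b^0$.

The databases $Y_0$ and $Y_1$ differ only in the markers $E_0,E_1$ of the outermost gadget. Every joint of depth less than $n$ in that gadget has two wings, with opposite markers at their ends. Exchanging these two markers at all such joints turns $Y_0$ into $Y_1$. We perform the exchanges one joint at a time, in order of increasing depth. It suffices to show that each exchange preserves $\equiv_p$, with the root distinguished.

Let $q$ be the current joint, of depth $j$, with wings $x_0,\dots,x_n$ and $y_0,\dots,y_n$. Obtain a structure $Z$ from the current database as follows. Mark the root with a new unary symbol, and remove the markers from $x_n$ and $y_n$. Then delete $q$, recording each fact that contained $q$ in a new relation on its remaining arguments.

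The \emph{branch} of the first wing consists of $x_1,\dots,x_n$, all elements created below the edges $(x_i,x_{i+1})$ with $i\ge1$, and the pendants of all these elements. Define the branch of the second wing in the same way. The two branches are isomorphic in $Z$, by a map sending $x_i$ to $y_i$, for three reasons:
\begin{itemize}
\item The two edges at $q$ present the same sequence of colors to $q$. So all edges on the two wings have the same column.
\item Every marker in a branch, outside the pendants, belongs to a hub of depth greater than $j$. No exchange has yet been made at such a hub. Corresponding ends have the same side, and their hubs are both joints or both not. So they carry the same marker, or none.
\item All pendants are identical.
\end{itemize}

Since $q$ has been deleted, every path in $Z$ from $x_n$ to an element outside its branch passes through $x_{n-1},\dots,x_1$. So the $r$-neighborhood of $x_n$ lies within its branch, and the same holds for $y_n$. The branches are disjoint, and no fact joins them. Therefore $(x_n,y_n)$ and $(y_n,x_n)$ have isomorphic $r$-neighborhoods in $Z$, and
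\[
(Z,x_n,y_n)\equiv_p(Z,y_n,x_n).
\]
Extend a winning strategy for this game by answering $q$ with $q$. The new relations ensure that all facts containing $q$ are respected. The distinguished pairs ensure that the two markers are respected. Thus the databases before and after the exchange are $\equiv_p$-equivalent. \qed

\section{Proofs for Section~\ref{sec:ladder}}

\subsection{Proof of Lemma~\ref{lem:align}}

The letter $\#$ is not optional and is compatible only with itself. So the alignment maps the first $\#$ of $u$ to the first $\#$ of $v$. It also preserves the flag \emph{first} in both directions. The first positions of $v_2,\dots,v_{k'}$ are not optional and so lie in its range.

Consequently $d=k'-k$ is $0$ or $1$, and the first position of $u_i$ is mapped to that of $v_{i+d}$. The alignment is increasing, so it maps $u_i$ into $v_{i+d}$ and misses at most the last position of that row.

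If $d=0$, the parities agree, so related letters are equal. In particular, last positions correspond, and we are in case~(I). If $d=1$, the parities differ, so the last position of $v_{i+1}$ is missed. Compatibility then gives case~(II). \qed

\subsection{Proof of Lemma~\ref{lem:zip}}

We use the following fact. \emph{If a graph has tree-width at most two, and $X$ is a clique that does not contain all vertices, then some vertex outside $X$ has degree at most two.} For a proof, root a tree decomposition at a bag containing $X$. Take a vertex outside $X$ whose topmost bag is as deep as possible. That bag contains all its neighbors.

In a ladder, the $G$-path from an upper element leads to a lower element with a compatible letter. These paths are disjoint, and they reach every lower element whose letter is not optional. Contract each of them to a single edge, and delete the remaining leg elements. Then suppress the lower elements that were not reached. Optional letters are never adjacent, so each cycle keeps at least three vertices.

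The resulting minor has tree-width at most two and consists of:
\begin{itemize}
\item two paths from the source to the sink, with inner vertices $p_1,\dots,p_a$ (upper) and $q_1,\dots,q_b$ (lower);
\item cycles of length at least three, each entirely upper or entirely lower;
\item a perfect matching between all upper and all lower vertices.
\end{itemize}
We show by induction on $a$ that such a graph has no additional cycles, that $a=b$, and that $p_i$ is matched with $q_i$ for all $i$. This implies the lemma.

Suppose $a=0$. Contract the source into the sink. Let $X$ consist of the sink, together with $q_1$ if it exists. Every vertex outside $X$ has degree three, so there are no such vertices. Hence there are no upper vertices, and thus no lower ones. The case $b=0$ is symmetric.

Suppose $a,b\ge1$. If $p_1$ is not matched with $q_1$, contract the source into $p_1$. Then all vertices except the sink have degree three, contradicting the fact above. So $p_1$ is matched with $q_1$. Contract both into the source and apply the induction hypothesis. \qed

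\subsection{Proof of Lemma~\ref{lem:ladder}}

Suppose that $\T$ has no $n\times n$ tiling, and let $\ell=1+2+\dots+2n$. We claim that, for ladders in $\C$, the first $\ell$ letters of $u$ and of $v$ determine which case of Lemma~\ref{lem:align} holds. These prefixes can be described in FO, so the claim yields a rewriting.

Assume that a ladder in case~(I) and a ladder in case~(II) have the same prefixes. The number $k'$ is even in the former and odd in the latter, so the prefix of $v$ contains no $\#$. By case~(I), the prefixes of $u$ and $v$ are then the same word $w$ of length $\ell$. By case~(II) and induction, $w$ consists of rows of lengths $1,2,\dots,2n$, each of which fits below the previous one. The first $n$ tiles of the last $n$ rows form an $n\times n$ tiling, a contradiction.

Now suppose that $\T$ is solvable. Fix $p$, let $r$ be given by Hanf locality, and choose an even $n>2r$. Take an $(n+1)\times(n+1)$ tiling. Let $w'$ be the segment with $n+1$ rows whose $i$-th row consists of the first $i$ tiles of the $i$-th row of the tiling. Let $w$ be the segment formed by its first $n$ rows. Then $w$ has an alignment with $w$, as in case~(I), and with $w'$, as in case~(II).

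We build two ladders without additional cycles. Both have upper word $www$. The lower word is $ww'w$ in the first ladder and $w'ww$ in the second. Attach to each upper and each lower element a path of $n$ leg elements, and join these paths according to the alignments of the corresponding segments. Both ladders are outerplanar, so they belong to $\C$. Only the first satisfies $\chi_\T$.

It remains to give a bijection that preserves $r$-neighborhoods. Fix the source, the sink and the upper elements. Map each lower element to its counterpart in the same segment, with the first two segments exchanged. As an exception, the first $r$ positions of each segment move with whatever precedes them. All segments begin with the same $n$ letters, so this preserves the $r$ letters on either side of each position.

Extend the map to the $n/2$ leg elements closest to each upper or lower element. Their $r$-neighborhoods do not reach the far end of any leg, so they are preserved. The $r$-neighborhood of any other leg element depends only on its position in its leg, its label, and the label of the leg joined to it, if any. These data occur with the same multiplicities in both ladders, so the bijection can be completed.

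Thus the two ladders are $\equiv_p$-equivalent. Since $p$ was arbitrary, $\chi_\T$ has no FO-rewriting over $\C$. \qed

\section{Proofs for Section~\ref{sec:cons}}

\subsection{Proof of Theorem~\ref{thm:cons}}

By Theorem~\ref{thm:main}, for every $\C\supseteq\OA$, the sentence $\varphi_\T$ is FO-rewritable over $\C$ iff $\T$ is unsolvable. Over $\TW_k$ the problem is r.e., because we can enumerate FO sentences and test each for equivalence. This proves item~1. A computable bound as in item~3 would leave finitely many candidates to test for $\varphi_\T$ over $\TW_2$, and so it would decide solvability.

For item~2, we encode well-formed databases as graphs. Keep the elements as vertices. For each birth fact $R(x_1,\dots,x_j,y)$ and each $i\le j$, add a path $y,g,g',x_i$ with new vertices $g$ and $g'$. Assign each vertex a \emph{kind} from a finite set:
\begin{itemize}
\item the kind of an element records its unary facts and the symbol of its birth fact, if any;
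\item the kind of $g$ records $i$;
\item all vertices $g'$ have one further kind.
\end{itemize}
Number the kinds $2,3,\dots$, and attach to each vertex as many new leaves as the number of its kind.

The code of $\D$ arises from a subgraph of its Gaifman graph by doubling edges, subdividing edges and attaching leaves. So its tree-width is at most the maximum of two and the tree-width of $\D$.

Kinds are FO-definable in the code. Hence $\D$ is FO-definable in its code, and the codes of well-formed databases form an FO-definable class of graphs. Conversely, the code has boundedly many vertices for each element of $\D$, and its adjacency relation is FO-definable in $\D$. So FO sentences can be translated in both directions.

Let $\varphi'_\T$ be the existential MSO sentence that defines the codes of the models of $\varphi_\T$. Its models have tree-width at most five. If $\T$ is unsolvable, then it is FO-rewritable over all graphs. If it is FO-rewritable over the graphs of tree-width at most two, then translating the rewriting back and conjoining $\alpha_\T$ gives a rewriting of $\varphi_\T$ over $\TW_2$. In that case $\T$ is unsolvable. \qed

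\subsection{Proof of Theorem~\ref{thm:omq}}

\noindent\textbf{Item 1.}
We first write (F1)--(F7) as a set $\Sigma_\T$ of constraints. Uniqueness of birth facts is expressed by keys and denial constraints, and (F2) consists of keys. Repeated arguments, hubs of tails of top edges, multiple or inadmissible tiles, and mismatching colors are excluded by denial constraints. Each remaining condition requires one of several facts to exist for some arguments of a single fact, so it is a frontier-guarded disjunctive TGD. For example,
\[
W(q,x,y)\ \to\ \exists v\,A(q,v,x)\ \vee\ \exists z\,B(q,z,x)\ \vee\ \exists z\,W(q,z,x).
\]

The ontology $\mathcal O$ derives the hidden bits in unary relations $\mathit{Mode}_b$ and $\mathit{Side}_b$. For $b\in\{0,1\}$, it contains the rules
\[
\begin{array}{ll}
T(u,v)\to\mathit{Out}(u,v), & A(u,v,z),\mathit{Out}(u,v)\to\mathit{Side}_1(z),\\
W(q,u,v)\to\mathit{Out}(u,v), & A(u,v,z),\mathit{Mid}(u,v)\to\mathit{Side}_0(z),\\
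B(w,u,v)\to\mathit{Mid}(u,v), & B(v,z,z')\to\mathit{Side}_0(z'),\\
M_b(x)\to\mathit{Mode}_b(x), & \mathit{Mode}_0(x),\mathit{Mode}_1(x)\to\mathit{Goal},\\
S_b(x)\to\mathit{Side}_b(x), & \mathit{Side}_0(x),\mathit{Side}_1(x)\to\mathit{Goal}.
\end{array}
\]
These cover (L3) and the first two parts of (L5). Every other part of (L1)--(L5) says that two bits of arguments of one fact are equal, or are opposite. For each such part, $\mathcal O$ contains the rules that pass either value in either direction. Two examples are
\[
W(q,x,y),\mathit{Side}_b(x)\to\mathit{Side}_b(y),\qquad
E_c(x),\mathit{Side}_b(x)\to\mathit{Mode}_{b\oplus c}(x).
\]
All these rules are guarded, and they do not depend on $\T$.

Let $\D$ be well-formed. If $\D$ has a valid labeling, then every derived value agrees with it, so $\mathit{Goal}$ is not derived.

For the converse, we check that every bit receives a value. By (F7), a bit is either displayed by some $M_b$ or $S_b$, or tied by (L4) to the mode of the tail $y$ of a top edge, where $y$ is born in a $P_m$-fact or a $P_s$-fact. By (F1), the path of top edges from $y$ never repeats an element. By (F6), its last element carries $M_0$ or $M_1$, and this value is passed back to $y$. So, if $\mathit{Goal}$ is not derived, each bit has exactly one value, and these values form a valid labeling.

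Hence the OMQ is equivalent to $\neg\varphi_\T$ on the databases that satisfy $\Sigma_\T$. Since $\varphi_\T$ is false on all other databases and $\Sigma_\T$ is first-order, item~1 follows from Theorem~\ref{thm:main}.

\head{Item 2.}
A frontier-guarded OMQ $Q$ can be effectively translated into frontier-guarded disjunctive Datalog~\cite{BCLW14}, and hence into GSO. A violation of a key or of a denial constraint persists when facts are added. So $Q\vee\neg\bigwedge\Sigma$ is a monotone GSO sentence. It is FO-rewritable over $\TW_k$ iff $Q$ is FO-rewritable over the databases in $\TW_k$ that satisfy $\Sigma$. Proposition~\ref{prop:mono} now applies. \qed

\end{document}
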